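\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\DDP}{\mathrm{DDP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Yh}{\widehat{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}

\title{On Sharp Bounds for the Inductive Biases of\\ Demographic Parity-based Fair Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A demographic parity (DP) constraint makes the predictions of different groups similar in distribution, but leaves the learner to choose which distribution they approach. Lei, Gohari and Farnia (2024) proved that, if labels are deterministic and one group has probability $\frac12+\delta$, an optimal classifier with DP violation at most $\epsilon$ places every group within total variation distance $(\frac12+\frac1{4\delta})\epsilon$ of the majority's label distribution. We show that the optimal bound is $\epsilon/2$ for every $\delta>0$. This follows from a theorem that needs no majority and covers a class of convex losses that includes cross-entropy: all groups lie within $\epsilon/2$ of the prediction distribution of one optimal exactly fair rule. For constraints on mutual information, $\chi^2$-information and maximal correlation, the dependence on $\delta$ cannot be removed, and we determine it up to an absolute constant. For noisy labels and suboptimal classifiers, we find the exact worst-case bias in terms of a margin distribution. Finally, with $k$ noisy labels, the optimal constant for the distance to exact parity is $\frac12\lfloor k/2\rfloor$ for two groups, and is at least exponential in $k$ for three.
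\end{abstract}

\section{Introduction}

Classifiers used in lending, hiring and similar decisions are often required to depend only weakly on a sensitive attribute $S$. Demographic parity (DP) asks that the prediction $\Yh$ be independent of $S$. In practice it is relaxed to a bound $\epsilon$ on a dependence measure, such as the difference of demographic parity (DDP). It has long been observed that the resulting errors can fall unevenly on the groups \citep{dwork,hardt}.

\citet{lei} quantified this effect. Suppose that the label $Y$ is a function of the features and $S$, and that a group $s_{\max}$ has probability $\frac12+\delta>\frac12$. Their main theorem states that a most accurate rule subject to $\DDP\le\epsilon$ satisfies
\begin{equation}\label{eq:old}
\TV\bigl(P_{\Yh|S=s},P_{Y|S=s_{\max}}\bigr)\le\Bigl(\frac12+\frac1{4\delta}\Bigr)\epsilon\qquad\text{for every }s.
\end{equation}
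This bound deteriorates as the majority becomes narrower, and it does not apply when there is no majority. It also leaves out noisy labels under the 0/1 loss, as well as the cross-entropy loss, which those authors pose as a direction for future work.

In this work, we remove the term $\frac1{4\delta}$ and treat these remaining cases. For a $52\%$ majority and $\epsilon=0.05$, for example, \eqref{eq:old} gives $0.65$, whereas the optimal bound is $0.025$. The proof of \eqref{eq:old} compares the optimal risk with that of one exactly fair rule. We instead shift the prediction distributions of all groups by the same vector, which leaves DDP unchanged, and use the fact that no such shift can improve an optimal rule. Our contributions are:
\begin{itemize}
\item Proving the optimal bound $\epsilon/2$, in a form that allows any group proportions and a class of convex losses (Theorem~\ref{thm:main} and its corollaries),
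\item Determining the worst-case bias under information-theoretic constraints up to an absolute constant (Theorem~\ref{thm:info}),
\item Finding the exact worst-case bias for noisy labels and suboptimal rules, and showing how far Theorem~\ref{thm:main} extends to noisy multi-class problems (Theorems~\ref{thm:noise} and~\ref{thm:multi}).
\end{itemize}

\section{Related Works}

\textbf{Bias Toward the Majority.} The closest work is \citet{lei}. Besides \eqref{eq:old}, it gives bounds on the average bias under other dependence measures, all containing a factor $1/\delta$. It also treats a total variation risk for noisy labels, under assumptions on the ratio $P(x|y,s)/P(x|s)$. We strengthen each of its four theorems and remove the ratio assumptions. \citet{pfedfair} study the consequences of the bias in federated learning. We know of no earlier improvement of \eqref{eq:old} for general numbers of groups and labels.

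\textbf{Optimal Fair Predictors.} For deterministic labels and exact parity, the optimal prediction distribution is a total variation barycenter \citep{zhao,xian}. \citet{xian} express the optimal error for noisy labels and approximate parity as a relaxed Wasserstein barycenter problem, and our reduction to prediction distributions follows their viewpoint. Other descriptions of optimal fair classifiers appear in \citet{menon,denis,gaucher,zeng,zhang}. For two groups and two labels, our DDP bounds on exact 0/1 minimizers can also be derived from the threshold rules of \citet{menon} and \citet{zeng}. In regression, \citet{wang} describe optimal predictors under pairwise Wasserstein constraints. Our subject is the distribution-free distance between the solutions of the relaxed and exact classification problems.

\textbf{Proximity in Optimization.} The exchange argument behind Theorem~\ref{thm:main} and the flow decomposition behind Theorem~\ref{thm:multi} adapt standard techniques for proximity theorems in separable and discrete convex optimization \citep{hochbaum,murota}. One part of Theorem~\ref{thm:multi} uses the sensitivity theorem of \citet{cook}. Its exponential example is modeled on the known ill-conditioning of 0/1 linear systems \citep{alon}.

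\section{Preliminaries}

\subsection{Fair Supervised Learning}

Let $(X,Y,S)$ consist of a feature vector, a label in a set $\cY$ of finite size $k\ge2$, and a group in a finite set $\cS$. Write
\[
w_s=\PP(S=s)>0,\qquad P_s=P_{Y|S=s},\qquad \eta(y|x,s)=\PP(Y=y\mid X=x,S=s).
\]
When one group is singled out, we call it group $0$ and put $w=w_0$ and $\bar w=1-w$. We use $\TV(P,Q)=\sum_y(P(y)-Q(y))_+$, and all logarithms are natural.

A \emph{rule} is any conditional distribution $q(y|x,s)$, from which $\Yh$ is drawn using fresh randomness. Its prediction distributions are $Q_s=P_{\Yh|S=s}$, with average $\bar Q=\sum_sw_sQ_s$. We consider the risks
\[
L_\varphi(q)=\E\,\varphi\bigl(q(Y|X,S)\bigr),\qquad
L_{\TV}(q)=\E\,\TV\bigl(q(\cdot|X,S),\eta(\cdot|X,S)\bigr).
\]
Here $\varphi:[0,1]\to[0,\infty]$ is convex, nonincreasing, lower semicontinuous, and finite on $(0,1]$. The choice $\varphi(t)=1-t$ gives the error probability $L_{0/1}$, and $\varphi(t)=-\log t$ gives cross-entropy. The risk $L_{\TV}$ is the one used by \citet{lei} for noisy labels.

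\subsection{Dependence Measures}

The difference of demographic parity and its weighted version are
\[
\DDP=2\sum_s\TV(Q_s,\bar Q),\qquad \rho_{\TV}=\sum_sw_s\TV(Q_s,\bar Q).
\]
For two groups, $\DDP=2\TV(Q_0,Q_1)$. We also consider:
\begin{itemize}
\item \textbf{Mutual information (MI):} $I=\sum_sw_s\mathrm{KL}(Q_s\|\bar Q)$.
\item \textbf{Exponential R\'enyi mutual information (ERMI):} $\rho_E=\sum_sw_s\chi^2(Q_s\|\bar Q)$.
\item \textbf{Maximal correlation (MC):} $\rho_m$, the largest correlation between a function of $\Yh$ and a function of $S$ (zero if either variable is constant).
\end{itemize}

\section{Sharp Inductive Biases of DP-based Fair Learning}

For a risk $L$ and a dependence measure $\rho$, the learner solves the following problem over all rules:
\begin{equation}\label{eq:problem}
\min_q\ L(q)\qquad\text{subject to}\qquad\rho(\Yh,S)\le\epsilon.
\end{equation}
A minimizer of a penalized risk $L+\lambda\rho$, $\lambda\geq0$, solves \eqref{eq:problem} with $\epsilon$ equal to its own value of $\rho$, so our upper bounds cover it too. At $\epsilon=0$ all groups share one prediction distribution. Let $\cR$ be the set of these distributions over all optimal rules at $\epsilon=0$.

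\begin{theorem}\label{thm:main}
Let $\rho=\DDP$, with any number of groups in any proportions. Suppose that one of the following holds:
\begin{itemize}
\item[(A)] $L=L_\varphi$ and $Y$ is a function of $(X,S)$;
\item[(B)] $L=L_{\TV}$;
\item[(C)] $L=L_\varphi$ and $k=2$.
\end{itemize}
Then, for every optimal rule in \eqref{eq:problem}, there is $R\in\cR$ such that
\[
\forall s\in\cS:\qquad\TV(Q_s,R)\le\frac\epsilon2.
\]
\end{theorem}

All proofs are in the Appendix. Theorem~\ref{thm:main} reduces the study of the bias to locating $\cR$. Under the hypotheses of \eqref{eq:old}, this set is a single point.

\begin{corollary}\label{cor:majority}
Let $\rho=\DDP$ and $w=\frac12+\delta$ with $\delta>0$. Suppose that $L=L_{0/1}$ and $Y$ is a function of $(X,S)$, or that $L=L_{\TV}$. Then every optimal rule satisfies
\[
\forall s\in\cS:\qquad\TV(Q_s,P_0)\le\frac\epsilon2.
\]
Equality holds for the minority group in every such two-group problem with $\TV(P_0,P_1)\ge\epsilon/2$.
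\end{corollary}

The constant $\frac12$ is therefore optimal for every $\delta$, and a narrow majority gives the same guarantee as an overwhelming one. For cross-entropy, the same guarantee holds if group $0$ is the majority within each label.

\begin{corollary}\label{cor:ce}
Let $\rho=\DDP$, let $L$ be cross-entropy, and let $Y$ be a function of $(X,S)$. Put
\[
\kappa=\sum_y\bigl(\PP(Y=y,S\ne0)-\PP(Y=y,S=0)\bigr)_+ .
\]
Then every optimal rule satisfies
\[
\forall s\in\cS:\qquad\TV(Q_s,P_0)\le\frac\epsilon2+\frac{\kappa}{w+\kappa}.
\]
At $\epsilon=0$, equality is attained for every $w>\frac12$ and $\kappa\in[0,\bar w]$.
\end{corollary}

We next turn to the other dependence measures, where the quantity of interest is the average bias
\[
\beta=\sum_sw_s\TV(Q_s,P_0).
\]

\begin{theorem}\label{thm:info}
Consider an optimal rule in the setting of Corollary~\ref{cor:majority}, with another measure $\rho$.
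\begin{itemize}
\item[(a)] If $\rho=\rho_{\TV}$, then $Q_0=P_0$ and $\beta\le\epsilon$. Equality is attained for every $\epsilon\le\bar w/2$.
\item[(b)] Let $r\ge\min\{|\cS|,k\}-1$ be a positive integer. Define $(\nu,\nu')$ to be $(2\epsilon,2\epsilon)$ for MI, $(\epsilon,\epsilon)$ for ERMI, and $(\epsilon^2,r\epsilon^2)$ for MC. Then
\[
\beta\le\frac12\sqrt{\frac{\bar w}{w}\,\nu'}+\frac{\nu}{4\delta^2+\nu}.
\]
\item[(c)] Fix one of these three measures, $r$, $\delta\le\frac14$, and $\epsilon$ with $0<\nu\le\frac14$. The supremum of $\beta$ over all problems in (b) lies between $\frac1{16}$ and $1$ times
\[
\min\{1,\sqrt{\nu'}\}+\frac{\nu}{4\delta^2+\nu}.
\]
\end{itemize}
\end{theorem}

Part (a) replaces the bound $2\epsilon(1+\frac1{2\delta})$ in Theorem~4 of \citet{lei}. For MI and ERMI, their Theorem~2 has order $\sqrt\epsilon/\delta$ for small $\epsilon$, whereas the true order is $\sqrt\epsilon+\min\{1,\epsilon/\delta^2\}$. For MC, their order $\sqrt{r\epsilon}/\delta$ becomes $\min\{1,\sqrt r\,\epsilon+\epsilon^2/\delta^2\}$. Since $\nu/(4\delta^2+\nu)\le\sqrt\nu/(4\delta)$, part (b) is at least as strong as their bounds for all $\epsilon\le1$, constants included.

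\subsection{Extending the Results to Noisy Labels and Suboptimal Rules}

We now use the 0/1 loss with an arbitrary data distribution. Group $0$ may be any group. Fix a Bayes classifier $y^*(x)\in\arg\max_y\eta(y|x,0)$ for it, and let $B$ be the distribution of $y^*(X)$ given $S=0$. The \emph{margin} $\gamma(x)$ is the difference between the two largest entries of $\eta(\cdot|x,0)$. Let $F$ be the distribution function of $\gamma(X)$ given $S=0$, with quantile function $F^{-1}$. Define
\[
\Lambda=\sum_{s\ne0}w_s\operatorname*{ess\,sup}_{X|S=s}\ \max_{a,b}\bigl(\eta(a|X,s)-\eta(b|X,s)\bigr)\le\bar w,
\qquad
\Psi(u)=\int_0^u\bigl(wF^{-1}(v)-\Lambda\bigr)_+\,dv.
\]

\begin{theorem}\label{thm:noise}
Let $L=L_{0/1}$ and $\rho=\DDP$. Every feasible rule whose risk is within $\xi\ge0$ of the optimum in \eqref{eq:problem} satisfies
\[
\max_s\TV(Q_s,B)\le\min\Bigl\{1,\frac\epsilon2+u_\xi\Bigr\},\qquad u_\xi=\max\{u\in[0,1]:\Psi(u)\le\xi\}.
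\]
In particular, every optimal rule satisfies
\[
\max_s\TV(Q_s,B)\le\frac\epsilon2+\PP\bigl(w\gamma(X)\le\Lambda\bigm|S=0\bigr).
\]
The first bound is attained for every $w\in(0,1)$, $\Lambda\in[0,\bar w]$, $\epsilon\in[0,2]$, $\xi\ge0$, and distribution $F$ on $[0,1]$.
\end{theorem}

\begin{remark}
For deterministic labels and $w=\frac12+\delta>\frac12$, we have $B=P_0$ and $\Psi(u)=2\delta u$. The bound becomes $\min\{1,\frac\epsilon2+\frac{\xi}{2\delta}\}$, so $1/\delta$ multiplies only the excess risk. Label noise can also reverse the direction of the bias. Suppose that a $20\%$ minority has deterministic binary labels, while the majority's posterior lies in $[0.4,0.6]$. Taking the minority as group $0$ gives $\Lambda\le0.16<w$. An optimal rule then places both groups within $\epsilon/2$ of the minority's label distribution.
\end{remark}

For the 0/1 loss, Theorem~\ref{thm:main} excludes only problems that have both label noise and at least three labels. Our last result shows that its conclusion cannot be extended to all such problems.

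\begin{theorem}\label{thm:multi}
Let $L=L_{0/1}$ and $\rho=\DDP$, with an arbitrary data distribution. For an optimal rule, put $D=\min_{R\in\cR}\max_s\TV(Q_s,R)$.
\begin{itemize}
\item[(a)] For two groups, $D\le\lfloor k/2\rfloor\,\epsilon/2$. Equality is attained for every $k$, all group proportions, and every $\epsilon\le2/k$.
\item[(b)] For any number of groups, $D\le k^{k/2+2}\,\epsilon/2$.
\item[(c)] For three groups in any proportions and $k=3n+2$ with $n\ge1$, there is a problem in which every optimal rule at $\epsilon=2^{2-n}$ has $D=1$.
\end{itemize}
\end{theorem}

\section{Conclusion}

With deterministic labels, an optimal DDP-constrained rule keeps every group within $\epsilon/2$ of an optimal exactly fair distribution. For the 0/1 loss, this is the label distribution of the majority whenever a majority exists. The size of that majority matters under information-theoretic constraints and for suboptimal rules, and under label noise it must be weighed against the margins. It remains open to find the best constants in Theorem~\ref{thm:info}(b), and to close the gap between $2^{\Omega(k)}$ and $2^{O(k\log k)}$ in Theorem~\ref{thm:multi}.

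\section*{Limitations and Broader Impact}

Like \eqref{eq:old}, our results concern population risks and randomized rules with access to $S$. Rules from restricted classes, including those that cannot use $S$, are covered only through their excess risk $\xi$ in Theorem~\ref{thm:noise}. The example in Theorem~\ref{thm:multi}(c) relies on nearly tied posteriors and need not be typical. We report no experiments. The results suggest that making the groups nearly balanced may not suffice to remove the bias of a DDP constraint.

\appendix
\section{Appendix: Proofs}

Throughout, $e_y$ is the point mass at $y$, and
\[
d_s=\TV(Q_s,\bar Q),\qquad Q^-(y)=\min_sQ_s(y),\qquad Q^+(y)=\max_sQ_s(y).
\]
Adding the same vector to every $Q_s$ preserves the differences $Q_s-\bar Q$, and hence DDP.

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:envelope}
If $\DDP\le\epsilon$, then for every distribution $R$ and every $s$,
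\[
\TV(Q_s,R)\le\frac\epsilon2+\min\Bigl\{\sum_y\bigl(Q^-(y)-R(y)\bigr)_+,\ \sum_y\bigl(R(y)-Q^+(y)\bigr)_+\Bigr\}.
\]
\end{lemma}
\begin{proof}
Since $Q_s$ and $\bar Q$ have the same total mass,
\[
\sum_y\bigl(Q_s(y)-Q^-(y)\bigr)=\sum_y\max_{s'}\bigl(\bar Q(y)-Q_{s'}(y)\bigr)
\le\sum_{s'}\sum_y\bigl(\bar Q(y)-Q_{s'}(y)\bigr)_+=\sum_{s'}d_{s'}\le\frac\epsilon2.
\]
In the same way, $\sum_y(Q^+(y)-Q_s(y))\le\epsilon/2$. Now sum over $y$ the pointwise inequalities
\[
(Q_s-R)_+\le(Q_s-Q^-)+(Q^--R)_+,\qquad (R-Q_s)_+\le(Q^+-Q_s)+(R-Q^+)_+.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:separable}
In each of (A), (B) and (C), there are convex lower semicontinuous functions $g_{s,y}:[0,1]\to[0,\infty]$, finite on $(0,1)$, with the following property. For every tuple $(Q_s)$ of distributions, the least risk of a rule with these prediction distributions is attained and equals
\[
C(Q)=\sum_sw_s\sum_yg_{s,y}\bigl(Q_s(y)\bigr).
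\]
In (B), and in (A) with the 0/1 loss, $C(Q)=\sum_sw_s\TV(Q_s,P_s)$.
\end{lemma}
\begin{proof}
The rule can be chosen separately in each group, so fix $s$. A maximal coupling of $P_s$ and $Q_s$ gives a channel $K$ that maps $P_s$ to $Q_s$ and has $K(y|y)=\min\{1,Q_s(y)/P_s(y)\}$ whenever $P_s(y)>0$.

(A) Put $g_{s,y}(v)=P_s(y)\varphi(\min\{1,v/P_s(y)\})$, or $g_{s,y}=0$ if $P_s(y)=0$. This is convex because $\varphi$ is convex and nonincreasing. If $P_s(y)>0$, any rule with prediction distribution $Q_s$ has
\[
\E[q(y|X,s)\mid Y=y,S=s]=\PP(\Yh=y\mid Y=y,S=s)\le K(y|y).
\]
Jensen's inequality and the monotonicity of $\varphi$ give the lower bound on the risk. It is attained by $K(\cdot|Y)$, which is a rule because $Y$ is a function of $(X,S)$. For the 0/1 loss, $g_{s,y}(v)=(P_s(y)-v)_+$.

(B) Put $g_{s,y}(v)=(P_s(y)-v)_+$. By joint convexity of TV, the risk in group $s$ is at least $\TV(Q_s,P_s)$. The rule $q(\cdot|x,s)=\sum_y\eta(y|x,s)K(\cdot|y)$ has prediction distribution $Q_s$, and the coupling inequality gives
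\[
\TV\bigl(q(\cdot|x,s),\eta(\cdot|x,s)\bigr)\le\sum_y\eta(y|x,s)\bigl(1-K(y|y)\bigr).
\]
Given $S=s$, the right side has mean $\TV(Q_s,P_s)$.

(C) Let $\cY=\{1,2\}$ and $g_{s,2}=0$. Let $g_{s,1}(v)$ be the infimum of the risk in group $s$ subject to $Q_s(1)=v$. The functions $q(1|\cdot,s)$ form a convex weakly compact subset of $L^2(P_{X|S=s})$, on which $Q_s(1)$ is linear and weakly continuous. The risk is convex and, by Fatou's lemma, lower semicontinuous in norm, so it is weakly lower semicontinuous. Hence the infimum is attained, and $g_{s,1}$ is convex and lower semicontinuous. Constant rules show that it is finite on $(0,1)$.
\end{proof}

By Lemma~\ref{lem:separable}, the tuple $(Q_s)$ of an optimal rule minimizes $C$ subject to the constraint. Also, $\cR$ is the set of minimizers of $G(R)=C(R,\dots,R)$. Both minima are finite, since the uniform rule is feasible. The set $\cR$ is nonempty and compact by lower semicontinuity. Choose $R\in\cR$ minimizing
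\[
\Phi(R)=\sum_y\bigl(Q^-(y)-R(y)\bigr)_+.
\]
By Lemma~\ref{lem:envelope}, it suffices to show that either $R\ge Q^-$ at every label or $R\le Q^+$ at every label.

Suppose instead that $R(a)<Q^-(a)$ and $R(b)>Q^+(b)$. Then $a\ne b$. Put
\[
t=\min\{Q^-(a)-R(a),\,R(b)-Q^+(b)\},\qquad Q'_s=Q_s+t(e_b-e_a),\qquad R'=R-t(e_b-e_a).
\]
The vectors $Q'_s$ and $R'$ are distributions. Every convex function $g$ satisfies
\[
g(x+t)+g(z-t)\le g(x)+g(z)\qquad\text{whenever }x+t\le z.
\]
Apply this to $g_{s,a}$ with $(x,z)=(R(a),Q_s(a))$, and to $g_{s,b}$ with $(x,z)=(Q_s(b),R(b))$. Summing with weights $w_s$ gives
\[
C(Q')+G(R')\le C(Q)+G(R).
\]
The tuple $Q'$ has the same DDP as $Q$, so $C(Q')\ge C(Q)$. Hence $G(R')\le G(R)$, and $R'\in\cR$. But $R'(a)\le Q^-(a)$ and $R'(b)\ge Q^+(b)\ge Q^-(b)$, so $\Phi(R')=\Phi(R)-t$. This contradicts the choice of $R$.\qed

\subsection{Proofs of Corollaries~\ref{cor:majority} and~\ref{cor:ce}}

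\textbf{Corollary~\ref{cor:majority}.} Here $G(R)=\sum_sw_s\TV(R,P_s)$. As in \citet{lei}, the triangle inequality gives $G(R)-G(P_0)\ge(w-\bar w)\TV(R,P_0)$. Thus $\cR=\{P_0\}$, and Theorem~\ref{thm:main} gives the bound.

Now take two groups with $T=\TV(P_0,P_1)\ge\epsilon/2$. Assign $P_0$ to group $0$, and assign to group $1$ the point of the segment $[P_0,P_1]$ at distance $\epsilon/2$ from $P_0$. This is feasible and has cost $\bar w(T-\epsilon/2)$. Every optimum therefore has $\TV(Q_1,P_1)\le T-\epsilon/2$, which implies $\TV(Q_1,P_0)\ge\epsilon/2$.\qed

\medskip\noindent
\textbf{Corollary~\ref{cor:ce}.} By Theorem~\ref{thm:main}, it suffices to show that $U=\TV(R,P_0)\le\kappa/(w+\kappa)$ for $R\in\cR$. Writing $\log^+=\max\{\log,0\}$, we have
\[
G(R)=\sum_sw_s\sum_{y:P_s(y)>0}P_s(y)\log^+\frac{P_s(y)}{R(y)}.
\]
Assume $U>0$. Let $\mu>1$ be the largest ratio $P_0(y)/R(y)$ on the support of $P_0$, attained at $b$. It is finite because $G(R)$ is finite. Since $R\ge P_0/\mu$, we have $U\le1-1/\mu$.

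Put $N(y)=\PP(Y=y,S\ne0)$. Take any $a$ with $R(a)>P_0(a)$, and move a small mass $t$ from $a$ to $b$. The contribution of group $0$ to $G$ falls by $w\mu t+o(t)$. The other contributions rise in total by at most $tN(a)/R(a)+o(t)$. Optimality gives $R(a)\le N(a)/(w\mu)\le(1-U)N(a)/w$, and so
\[
R(a)-P_0(a)\le(1-U)\bigl(N(a)/w-P_0(a)\bigr).
\]
Summing over these $a$ gives $U\le(1-U)\kappa/w$, as required.

Equality at $\epsilon=0$ is automatic if $\kappa=0$. Otherwise, take two groups and two labels, with $X=Y$, $P_0=e_1$ and $P_1(2)=p=\kappa/\bar w$. For $v=R(2)\in(0,p)$, we have $G=-w\log(1-v)+\kappa\log(p/v)$. This has a strict minimum at $v=\kappa/(w+\kappa)<p$, which is global by convexity.\qed

\subsection{Proof of Theorem~\ref{thm:info}}

By Lemma~\ref{lem:separable}, $(Q_s)$ minimizes $C(Q)=\sum_sw_s\TV(Q_s,P_s)$ subject to the constraint. The triangle inequality gives
\begin{equation}\label{eq:beta}
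\beta\le\TV(Q_0,P_0)+\bar wd_0+\sum_{s\ne0}w_sd_s.
\end{equation}
Let $A=\{a:Q_0(a)>P_0(a)\}$. If $A$ is nonempty, fix $b$ with $Q_0(b)<P_0(b)$.

\medskip\noindent
\textbf{Upper bound in (a).} For $v\in\mathbb R^{\cS}$, put $\bar v=\sum_sw_sv_s$ and $M(v)=\sum_sw_s|v_s-\bar v|$. Then $2\rho_{\TV}=\sum_yM((Q_s(y))_s)$. Adding a constant to $v$ does not change $M$. If $v_s>\bar v$ on a set $T$ of groups with total weight $w_T$, then
\[
M(v-t\mathbf 1_T)\le M(v)\qquad\text{for small }t>0.
\]
Indeed, each deviation in $T$ falls by $t(1-w_T)$, and each other deviation rises by at most $tw_T$. Likewise, $M(v+t\mathbf 1_T)\le M(v)$ for small $t>0$ if $v_s<\bar v$ on $T$.

Suppose $a\in A$, and let $Z=\{s:Q_s(a)=0\}$, so that $0\notin Z$. Each $s\in Z$ has $Q_s(a)<\bar Q(a)$, and hence has a label $c_s\ne a$ with $Q_s(c_s)>\bar Q(c_s)$. For small $t>0$, define the distributions
\[
Q'_s=Q_s+t(e_b-e_a)+t\,\mathbf 1\{s\in Z\}(e_a-e_{c_s}).
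\]
The preceding observations, applied to each label, show that $\rho_{\TV}$ does not increase. The distance $\TV(Q_0,P_0)$ falls by $t$, while each other group moves by at most $t$ in TV. Thus $C$ falls by at least $2\delta t$, a contradiction. Therefore $Q_0=P_0$, and \eqref{eq:beta} gives $\beta\le\sum_sw_sd_s\le\epsilon$.

\medskip\noindent
\textbf{Part (b).} We use the standard inequalities $2\TV^2\le\mathrm{KL}\le\chi^2$ and $4\TV^2\le\chi^2$, and the data processing inequality for $I$, $\rho_E$ and $\rho_m$. We also use the spectral description of maximal correlation \citep[see][]{wits}. The conditional expectation operator between mean-zero functions of $S$ and of $\Yh$ has rank at most $r$ and norm $\rho_m$, and its squared singular values sum to $\rho_E$. In particular, $\rho_m^2\le\rho_E\le r\rho_m^2$.

These facts give $\sum_sw_sd_s^2\le\nu'/4$ in all three cases. By Cauchy--Schwarz,
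\begin{equation}\label{eq:spread}
\bar wd_0+\sum_{s\ne0}w_sd_s\le\Bigl(\frac{\bar w^2}{w}+\bar w\Bigr)^{1/2}\Bigl(\sum_sw_sd_s^2\Bigr)^{1/2}\le\frac12\sqrt{\frac{\bar w}w\,\nu'}.
\end{equation}

Let $\pi(y)=\PP(S=0\mid\Yh=y)$. The variable $\pi(\Yh)$ has mean $\frac12+\delta$, and we denote its variance by $\sigma^2$. Pinsker's inequality gives $I\ge I(\Yh;\mathbf 1\{S=0\})\ge2\sigma^2$. Also, $\sigma^2\le w\bar w\rho_m^2\le\rho_m^2/4\le\rho_E/4$. Thus $\sigma^2\le\nu/4$ in all three cases.

For $a\in A$, change each prediction $a$ to $b$ with a small probability $t$, regardless of the group. By data processing, the result is feasible. The change in $C$ is at most
\[
t\Bigl(-wQ_0(a)+\sum_{s\ne0}w_sQ_s(a)\Bigr)=t\,\bar Q(a)\bigl(1-2\pi(a)\bigr).
\]
Since $\bar Q(a)>0$, optimality forces $\pi(a)\le\frac12$. Cantelli's inequality now gives
\[
\TV(Q_0,P_0)\le Q_0(A)=\frac1w\sum_{a\in A}\bar Q(a)\pi(a)\le\PP\bigl(\pi(\Yh)\le\tfrac12\bigr)\le\frac{\sigma^2}{\delta^2+\sigma^2}\le\frac{\nu}{4\delta^2+\nu}.
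\]
Together with \eqref{eq:beta} and \eqref{eq:spread}, this proves (b). As $\beta\le1$, it also proves the upper bound in (c).

\medskip\noindent
\textbf{First lower bound.} Let $n$ be a power of two. Choose $n$ orthogonal vectors $h_j\in\{\pm1\}^{2n}$ with zero sum from the rows of a Sylvester--Hadamard matrix. Take $2n$ labels, $X=Y$, and $P_0$ uniform. For $c\in[0,1]$, add $2n$ groups $(j,\pm)$, each of weight $\bar w/(2n)$, with
\[
P_{j,\pm}(y)=\frac{1\pm c\,h_j(y)}{2n}.
\]
If $\Yh=Y$ is feasible, it is optimal. For this rule, $\bar Q$ is uniform and
\[
\beta=\rho_{\TV}=\bar wc/2,\qquad I\le\rho_E=\bar wc^2,\qquad\rho_m^2\le\bar wc^2/n.
\]
The last bound follows from Bessel's inequality, since every mean-zero $f$ satisfies
\[
\E\bigl[\E[f(Y)|S]^2\bigr]=\frac{\bar wc^2}n\sum_j\E[f(Y)h_j(Y)]^2.
\]
Taking $c=2\epsilon/\bar w$ gives equality in (a).

In (c) we have $\bar w\ge\frac14$. For MI and ERMI, take $n=1$ and $c=\sqrt{\epsilon/\bar w}\le1$, which gives $\beta\ge\sqrt\epsilon/4$. For MC, take the largest power of two $n$ with $2n-1\le r$, so that $n>r/4$, and put $c=\min\{1,\epsilon\sqrt{n/\bar w}\}$. In all three cases, $\beta\ge\frac18\min\{1,\sqrt{\nu'}\}$.

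\medskip\noindent
\textbf{Second lower bound.} Take $Y=S\in\{0,1\}$, so that $\beta=\PP(\Yh=1)$. For MI this is the binary rate-distortion problem, and the solution below is its usual test channel \citep{cover}. Put $V=|\pi(\Yh)-\frac12|$. The constraint can be written as
\[
\E\,\psi(V^2)\le\psi(\delta^2)+\nu.
\]
For ERMI and MC, $\psi(u)=u/(w\bar w)$, because $\rho_E=\rho_m^2=\sigma^2/(w\bar w)$ here. For MI, with $H$ the binary entropy,
\[
\psi(u)=2\bigl(\log2-H(\tfrac12-\sqrt u)\bigr)=\sum_{j\ge1}\frac{(4u)^j}{j(2j-1)}.
\]
In each case $\psi$ is convex and increasing on $[0,\frac14]$, with $4\le\psi'\le8$ on $[0,\frac18]$. Since $\delta^2+\nu/4\le\frac18$, there is $z>\delta$ with
\[
\psi(z^2)=\psi(\delta^2)+\nu,\qquad\nu/8\le z^2-\delta^2\le\nu/4.
\]
By Jensen's inequality, every feasible rule has $\E V^2\le z^2$. Its error is therefore at least $\frac12-\E V\ge\frac12-z$. Equality holds exactly when $\pi(0)=\frac12+z$ and $\pi(1)=\frac12-z$. The identity $\E\pi(\Yh)=\frac12+\delta$ then forces $\PP(\Yh=1)=(z-\delta)/(2z)$, and these values do define a feasible joint distribution. Hence the optimum has
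\[
\beta=\frac{z-\delta}{2z}\ge\frac{z^2-\delta^2}{4z^2}\ge\frac{\nu}{32\delta^2+4\nu}\ge\frac18\cdot\frac{\nu}{4\delta^2+\nu}.
\]
The larger of the two lower bounds is at least their average, which proves (c).\qed

\subsection{Proof of Theorem~\ref{thm:noise}}

\textbf{Upper bound.} Let $\PP_0$ and $\E_0$ denote conditioning on $S=0$, and put $U=\sum_a(Q^-(a)-B(a))_+$. By Lemma~\ref{lem:envelope}, it suffices to prove $\Psi(U)\le\xi$. For every $a$,
\[
\PP_0\bigl(\Yh=a,\ y^*(X)\ne a\bigr)\ge Q_0(a)-B(a)\ge Q^-(a)-B(a).
\]
Using an independent random variable, we can therefore select an event $E\subseteq\{S=0,\Yh\ne y^*(X)\}$ with $\PP_0(E,\Yh=a)=(Q^-(a)-B(a))_+$ for all $a$. In particular, $\PP_0(E)=U$. Put $E'=E\cap\{w\gamma(X)>\Lambda\}$ and
\[
v^-(a)=\PP_0(E',\Yh=a)\le Q^-(a),\qquad v^+(a)=\PP_0(E',y^*(X)=a).
\]
Both vectors have total mass $U'=\PP_0(E')$.

If $U'>0$, modify the rule as follows. In group $0$, predict $y^*(X)$ on $E'$. In each other group $s$, discard a prediction $a$ with probability $v^-(a)/Q_s(a)\le1$, and replace it with a draw from $v^+/U'$. Every $Q_s$ becomes $Q_s-v^-+v^+$, so the new rule is feasible.

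The contribution of group $0$ to the risk falls by at least $w\E_0[\gamma(X)\mathbf 1_{E'}]$. Each other group has a fraction $U'$ of its predictions redrawn, so their contributions rise in total by at most $\Lambda U'$. The net gain is at most $\xi$, which gives
\[
\xi\ge\E_0\bigl[(w\gamma(X)-\Lambda)\mathbf 1_{E'}\bigr]=\E_0\bigl[(w\gamma(X)-\Lambda)_+\mathbf 1_E\bigr]\ge\Psi(U).
\]
The first inequality is trivial if $U'=0$. The last holds because the integral of a random variable over an event of probability $U$ is at least the integral of its quantile function over $[0,U]$. For $\xi=0$, note that $F^{-1}(v)\le\Lambda/w$ if and only if $v\le F(\Lambda/w)$, so $u_0=F(\Lambda/w)$.

\medskip\noindent
\textbf{Equality.} Take two groups, labels $\{1,2\}$, and $X$ uniform on $(0,1)$ in both groups. Set
\[
\eta(1|x,0)=\frac{1+F^{-1}(x)}2,\qquad\eta(2|x,1)=\frac{1+\Lambda/\bar w}2,\qquad y^*\equiv1.
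\]
This problem has the prescribed $F$ and $\Lambda$, and $B=e_1$. Up to an additive constant, the least risk with $Q_0(2)=u$ and $Q_1(2)=v$ is $w\int_0^uF^{-1}-\Lambda v$. The constraint is $|u-v|\le\epsilon/2$. Minimizing over $v$ leaves
\[
J(u)=w\int_0^uF^{-1}-\Lambda\min\{1,u+\epsilon/2\}.
\]
Put $\tilde u_\xi=\min\{u_\xi,1-\epsilon/2\}$. The function $J$ is nonincreasing before $\tilde u_0$ and nondecreasing after it, and
\[
J(\tilde u_\xi)-J(\tilde u_0)=\int_{\tilde u_0}^{\tilde u_\xi}(wF^{-1}-\Lambda)\le\Psi(u_\xi)\le\xi.
\]
The best rule with $u=\tilde u_\xi$ and $v=\tilde u_\xi+\epsilon/2$ is thus feasible and within $\xi$ of the optimum. It has $\TV(Q_1,B)=v=\min\{1,\epsilon/2+u_\xi\}$.\qed

\subsection{Proof of Theorem~\ref{thm:multi}}

By weak compactness of the set of rules, as in Lemma~\ref{lem:separable}(C), $\cR$ is nonempty and compact. Let $q$ be optimal at level $\epsilon$. Let $q^\circ$ be optimal at level $0$, with prediction distribution $R^\circ$. Draw their predictions $\Yh$ and $\Yh^\circ$ independently given $(X,S)$, and put
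\[
f_s(a,b)=\PP(\Yh^\circ=a,\Yh=b\mid S=s),\qquad a\ne b.
\]
We view $f_s$ as a flow on $\cY$. The net inflow of a flow $g$ is $\partial g=\sum_{a\ne b}g(a,b)(e_b-e_a)$, so $\partial f_s=Q_s-R^\circ$.

\begin{lemma}\label{lem:flow}
If there are flows $0\le g_s\le f_s$ with $\partial g_s=v$ for every $s$, then $R^\circ+v\in\cR$.
\end{lemma}
\begin{proof}
For any family $0\le g\le f$, define a rule $q^g$ as follows. On $\{S=s,\Yh^\circ=a,\Yh=b\}$ with $a\ne b$, predict $b$ with probability $g_s(a,b)/f_s(a,b)$. Otherwise predict $\Yh^\circ$. This rule has prediction distributions $R^\circ+\partial g_s$, and its risk is affine in $g$. The choices $g=0$ and $g=f$ give $q^\circ$ and $q$, so
\[
L(q^g)+L(q^{f-g})=L(q^\circ)+L(q).
\]
Under the hypothesis, $q^{f-g}$ has prediction distributions $Q_s-v$ and is feasible at level $\epsilon$. Hence $L(q^{f-g})\ge L(q)$, and $L(q^g)\le L(q^\circ)$. Since $q^g$ is exactly fair, it is optimal at level $0$.
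\end{proof}

\noindent
\textbf{Upper bound in (a).} Form a network from the arcs of $f_0$ and the reversed arcs of $f_1$, keeping parallel arcs distinct. Its net inflow is $Q_0-Q_1$. Decompose this flow into cycles and simple paths from sources to sinks. The paths have total weight $\TV(Q_0,Q_1)\le\epsilon/2$.

Let $g_s$ be the part of $f_s$ carried by the cycles. Then $\partial g_0=\partial g_1$, so $R=R^\circ+\partial g_0\in\cR$ by Lemma~\ref{lem:flow}, and $Q_s-R=\partial(f_s-g_s)$. On one simple path, the maximal runs of arcs from group $s$ are vertex-disjoint and have at least two vertices each. There are thus at most $\lfloor k/2\rfloor$ runs. Each contributes to $\partial(f_s-g_s)$ the weight of the path times a vector of the form $e_b-e_a$. Hence $\TV(Q_s,R)\le\lfloor k/2\rfloor\epsilon/2$.

\medskip\noindent
\textbf{Part (b).} We use two classical results.
\begin{itemize}
\item \citet{gale}: a vector $v$ with zero sum equals $\partial g$ for some $0\le g\le f_s$ if and only if $v(A)\le c_s(A):=\sum_{a\notin A,\,b\in A}f_s(a,b)$ for all $A\subseteq\cY$.
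\item \citet{cook}: let $M$ be an integer matrix with $k$ columns whose subdeterminants are at most $\Delta$ in absolute value. If $Mv'\le c'$ and the system $Mv\le c$ is solvable, then it has a solution with $\|v-v'\|_\infty\le k\Delta\|c-c'\|_\infty$.
\end{itemize}
Consider the system $v(\cY)=0$ and $v(A)\le\min_sc_s(A)$ for all $A$. It has the solution $0$, and Hadamard's inequality allows $\Delta=k^{k/2}$. The vector $v'=\bar Q-R^\circ$ has zero sum, and for all $s$ and $A$,
\[
v'(A)\le(\partial f_s)(A)+d_s\le c_s(A)+\epsilon/2.
\]
So the system has a solution $v$ with $\|v-v'\|_\infty\le k^{k/2+1}\epsilon/2$. By Gale's theorem and Lemma~\ref{lem:flow}, $R=R^\circ+v\in\cR$. Finally,
\[
\TV(Q_s,R)\le d_s+\tfrac12\|v-v'\|_1\le\frac\epsilon2+\frac{k^{k/2+2}\epsilon}4\le\frac{k^{k/2+2}\epsilon}2.
\]

\medskip\noindent
\textbf{A family of examples.} Fix a distribution $R$ on $\cY$, and a partition $\Pi_s$ of $\cY$ for each group. In group $s$, let $X$ be the block $A\in\Pi_s$ with probability $R(A)$, and let $Y$ be uniform on $X$. A rule attains the unconstrained Bayes risk if and only if $\Yh\in X$ almost surely. The tuples produced by such rules are exactly those with
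\begin{equation}\label{eq:blocks}
Q_s(A)=R(A)\qquad\text{for all }s\text{ and }A\in\Pi_s.
\end{equation}
The exactly fair tuple $(R,\dots,R)$ is among them. At every level $\epsilon$, the optimal tuples are therefore the feasible tuples that satisfy \eqref{eq:blocks}.

\medskip\noindent
\textbf{Equality in (a).} Let $R$ be uniform, $j=\lfloor k/2\rfloor$, and
\[
\Pi_0:\ \{1,2\},\dots,\{2j-1,2j\};\qquad\Pi_1:\ \{1\},\{2,3\},\dots,\{2j-2,2j-1\},\{2j\}.
\]
If $k$ is odd, add the block $\{k\}$ to both partitions. Starting from label $1$, the block sums determine a common distribution one label at a time, so $\cR=\{R\}$. Put
\[
Q_0=R+\frac\epsilon2\sum_{i=1}^j(e_{2i-1}-e_{2i}),\qquad Q_1=Q_0-\frac\epsilon2(e_1-e_{2j}).
\]
For $\epsilon\le2/k$ these are distributions satisfying \eqref{eq:blocks}. They have $\DDP=\epsilon$ and $\TV(Q_0,R)=j\epsilon/2$.

\medskip\noindent
\textbf{Part (c).} Name the groups $1,2,3$ and the labels $a_1,\dots,a_{n+1},b_1,\dots,b_n,c_1,\dots,c_n,z$. With $t=1/(2^{n+1}-1)$, define two distributions with disjoint supports by
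\[
R(b_i)=R(c_i)=2^{i-1}t\quad(i\le n),\qquad R(z)=t;\qquad\qquad Q(a_i)=2^{i-1}t\quad(i\le n+1).
\]
Use the following partitions, where $i$ ranges over $1,\dots,n$:
\begin{itemize}
\item $\Pi_1$ has the blocks $\{a_i,b_i\}$ and one block containing the remaining labels.
\item $\Pi_2$ has the blocks $\{a_i,c_i\}$ and one block containing the remaining labels.
\item $\Pi_3$ has the blocks $\{b_i,c_i,a_{i+1}\}$, $\{a_1\}$ and $\{z\}$.
\end{itemize}
A distribution that agrees with $R$ on all these blocks agrees with it at $a_1$. Agreement at $a_i$ implies agreement at $b_i$ and $c_i$, and then at $a_{i+1}$. Hence $\cR=\{R\}$. On the other hand, the tuple
\[
Q_1=Q_2=Q,\qquad Q_3=Q+t(e_z-e_{a_1})
\]
satisfies \eqref{eq:blocks} and has $\DDP=2t(1+w_3)\le4t\le2^{2-n}$.

It remains to force $Q_1=Q$ for every optimum. Each block of $\Pi_1$ contains exactly one label $a_i$. In group $1$, change the distribution of $Y$ given $X$ by mixing in the point mass at this label with a weight $\theta>0$. The Bayes rule of group $1$ is now almost surely unique, with prediction distribution $Q$. The tuple above still comes from a feasible Bayes rule, so every optimum at $\epsilon=2^{2-n}$ is a Bayes rule and has $Q_1=Q$.

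At $\epsilon=0$, the problem is a linear program over a fixed polytope of rules, with an objective continuous in $\theta$. For small $\theta$, every vertex that was suboptimal at $\theta=0$ remains suboptimal. Thus $\cR=\{R\}$ still holds, and $D=\TV(Q,R)=1$.\qed

\end{document}
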